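# A Short Proof of the Liu–Wellman Bounds on Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Liu and Wellman's theorem that strengthening or weakening the children of a node in a Bayesian network bounds a conditional distribution of interest. We store the choice between the original and the modified tables in the state of the parent node. The graph does not change, so the theorem's independence hypothesis shows directly that the distribution of the target, given the children and the evidence, is the same in both networks. Sampling the children with common random numbers then gives the bound, for any number of modified tables at once.

## 1 Introduction

When a Bayesian network is too expensive to evaluate exactly, one can evaluate a cheaper network in its place. The answer is most useful when the direction of its error is known, since two such answers can enclose the exact one.

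Liu and Wellman (1998a) obtain this guarantee from qualitative influences. Their main theorem concerns the children $Y$ of a node $A$, a target $Z$, and evidence $E=e$. Under three structural conditions, shifting the distributions of the children in the directions that favor large values of $Z$ lowers the cumulative distribution function (CDF) $F(z|e)$. The theorem underlies their anytime bounding algorithm and one of their methods for resolving qualitative tradeoffs (Liu & Wellman 1998b).

Their printed argument treats a simple network with one child, refers to a longer paper for the general case, and handles several modified tables by induction. The general case has a difficulty that the simple one lacks. The children may have parents other than $A$, and observing $Y$ is informative about those parents. Changing the tables of $Y$ could therefore change $F(z|e,y)$, the very function whose monotonicity is assumed. The standard way to exclude this is to analyze the trails from $Z$ to the other parents.

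In this paper, we remove that analysis with one observation: *a mixture of the original and modified networks is a Bayesian network on the original graph*, once the mixing coin is counted as part of $A$. The independence hypothesis then applies to the coin as it stands, and a standard coupling finishes the proof. We need no argument about trails, no induction over intermediate networks, and no theorem on stochastic dominance.

Section 2 fixes the definitions, and Section 3 gives the proof. Section 4 derives the guarantee for state-space abstraction. Section 5 compares the argument with earlier work.

## 2 Background

### 2.1 Networks and independence

A Bayesian network consists of a directed acyclic graph, a finite state space for each node $X$, and a conditional probability table (CPT) $\Pr(x|pa(X))$, where $pa(X)$ is an instantiation of the parents of $X$. The joint distribution is the product of the CPTs. An *ancestral ordering* lists every node after all of its ancestors.

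**Definition 1 (cf. (Shachter 1998))** *$CI(Z,C,A)$ means that the graph entails the independence of $Z$ and $A$ given the set of nodes $C$. That is, the independence holds for every choice of state spaces and CPTs on this graph.*

This is the relation that d-separation detects (Geiger, Verma, & Pearl 1989, Theorem 2). Liu and Wellman do not define $CI$ explicitly, but their Examples 1 and 2 verify it from the graph alone. Example 1 below shows that their theorem would be false if $CI$ referred only to the given numbers.

### 2.2 Qualitative relationships and bounds

Let $Y=\{Y^1,\ldots,Y^m\}$ be the children of a node $A$. Fix a target $Z$ and evidence $E=e$ with $\Pr(e)>0$. The states of $Z$ and of each $Y^i$ are totally ordered. The sets $E$, $\{A\}$, $Y$, and $\{Z\}$ are disjoint, except that $Z\in Y$ in Theorem 2.

**Definition 2 (cf. (Wellman 1990; Liu & Wellman 1998a))** *The child $Y^i$ has sign $\sigma^i=+$, $-$, or $0$ if $F(z|e,y)$ is respectively nonincreasing, nondecreasing, or constant in $y^i$, for every $z$ and all values of the other children.*

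Liu and Wellman write this relationship as $S^{\sigma^i}(Y^i,Z\|e,SB(Y^i))$.

A CDF $F'$ is a *lower bound* of $F$ if $F'\le F$ everywhere, that is, if $F'$ dominates $F$ in the sense of first-order stochastic dominance. It is an *upper bound* if $F'\ge F$ everywhere.

## 3 Bounding probability distributions

A *variant* of the network is obtained by replacing the CPTs of some, possibly none, of the nodes in $Y$. We mark its probabilities with a prime. The replacement *strengthens* $Y^i$ if

$$F'(y^i|pa(Y^i))\le F(y^i|pa(Y^i))\quad\text{for all } y^i \text{ and } pa(Y^i),$$

and *weakens* $Y^i$ if the reverse inequality holds throughout.

Consider first the chain $E\to A\to Y\to Z$ with sign $+$. If we simulate $Y$ from its old and its strengthened CPT using the same random number, the new value is at least the old one. The function $F(z|y)$ is unchanged and nonincreasing in $y$, so its average can only fall. The general proof establishes the same two facts: the children move in the right direction, and the function being averaged stays fixed.

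**Definition 3** *A modification is* upward *if each modified child is strengthened when its sign is $+$, weakened when its sign is $-$, and changed arbitrarily when its sign is $0$. It is* downward *if the same holds with strengthening and weakening exchanged.*

We allow zeros in the CPTs. Definition 2 then needs a value for $F(z|e,y)$ even when $\Pr(e,y)=0$, because a modification may make $y$ possible. We use the value that the remaining CPTs assign, namely $F(z|e,y)$ in the *uniform variant*, where all the CPTs of $Y$ are uniform. In the chain, this is just the entry $F(z|y)$ of the CPT of $Z$. Equation (2) below shows that the uniform variant gives every $(e,y)$ positive probability.

**Theorem 1 (Liu & Wellman 1998a)** *Suppose that:*

1. *Each child to be modified has a sign $+$, $-$, or $0$.*
2. *$CI(Z,E\cup Y,A)$.*
3. *Some ancestral ordering places $E$ before $A$ and $A$ before $Y$.*
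4. *No node of $Y$ is a descendant of another.*

*Then $F'(z|e)$ is a lower bound of $F(z|e)$ after an upward modification, and an upper bound after a downward one. In particular, modifying only children of sign $0$ leaves $F(z|e)$ unchanged.*

**Proof.** *Step 1: put a coin in $A$.* Take any two variants $\Pr_0$ and $\Pr_1$. Toss a fair coin $T\in\{0,1\}$, draw all the nodes from $\Pr_T$, and regard the pair $(A,T)$ as the state of node $A$. The result is a Bayesian network on the same graph. The enlarged node has CPT $\frac12\Pr(a|pa(A))$, each child reads $t$ from this parent and uses its CPT from $\Pr_t$, and all other CPTs are unchanged.

By Condition 2, $Z$ is independent of $(A,T)$, and hence of $T$, given $E$ and $Y$. This says that

$$F_0(z|e,y)=F_1(z|e,y)\tag{1}$$

whenever both variants give $(e,y)$ positive probability. In particular, every variant agrees with the uniform one. For fixed $z$, all variants therefore share one function $h(y)=F(z|e,y)$.

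*Step 2: use common random numbers.* Let $N$ be the set of nodes that are neither in $Y$ nor descendants of a node in $Y$. It contains the parents of its own members. It also contains $E$, by Condition 3, and the parents of every $Y^i$, by Condition 4. Summing out the nodes outside $N\cup Y$, children before parents, gives

$$\Pr{}'(n,y)=\Pr(n)\prod_i \Pr{}'(y^i|pa(Y^i))\tag{2}$$

in every variant, including the original network.

Draw $n$ from $\Pr(n|e)$, which fixes every $pa(Y^i)$. Independently draw uniform numbers $U_1,\ldots,U_m$ from $(0,1)$, and set

$$V_i=\min\{y^i: F(y^i|pa(Y^i))\ge U_i\},\qquad V_i'=\min\{y^i: F'(y^i|pa(Y^i))\ge U_i\}.$$

We have $V_i\le y^i$ exactly when $U_i\le F(y^i|pa(Y^i))$, and likewise for $V_i'$. By (2), the vectors $V$ and $V'$ thus have distributions $\Pr(y|e)$ and $\Pr'(y|e)$. By construction, $V_i'\ge V_i$ if $Y^i$ is strengthened, $V_i'\le V_i$ if it is weakened, and $V_i'=V_i$ if it is not modified.

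*Step 3: average.* For an upward modification, Condition 1 says that each coordinate moves from $V_i$ to $V_i'$ in a direction that cannot increase $h$. Hence $h(V')\le h(V)$, and

$$F'(z|e)=\mathbb E\,h(V')\le \mathbb E\,h(V)=F(z|e).$$

For a downward modification the inequalities are reversed. A modification of children of sign $0$ is both upward and downward. ∎

Modifying a single CPT gives each of the cases listed in Liu and Wellman's Theorem 1. The statement above also includes the two extensions they discuss after it: several CPTs may be modified together, and unmodified children need no sign.

Step 1 uses Condition 2 as a property of the graph. The following example shows that numerical independence would not suffice, even with positive CPTs.

**Example 1** *Take binary nodes with arcs $A\to Y$, $W\to Y$, $W\to Z$, and $Y\to Z$, and no evidence. Let $A$ and $W$ be independent fair coins, and let*

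$$\Pr(Y{=}1|a,w)=\frac{(1+a)(1+w)}{5},\quad \Pr(Z{=}1|Y{=}0,w)=\frac12,\quad \Pr(Z{=}1|Y{=}1,w)=\frac{1+2w}{4}.$$

*For both values of $a$, we have $\Pr(W{=}1|a,Y{=}1)=2/3$. Thus $\Pr(Z{=}1|a,Y{=}1)=7/12$, while $\Pr(Z{=}1|a,Y{=}0)=1/2$. So $Z$ is numerically independent of $A$ given $Y$, the sign of $Y$ is $+$, and Conditions 3 and 4 hold. Now strengthen $Y$ by adding $1/5$ to $\Pr(Y{=}1|a,W{=}0)$ for both $a$. This changes $\Pr(Z{=}1)$ by $\frac12\cdot\frac15\cdot(\frac14-\frac12)=-\frac1{40}$. The new CDF of $Z$ is larger at $0$, so it is not a lower bound.*

When the target is itself a child of $A$, Step 2 is all that is needed.

**Theorem 2 (Liu & Wellman 1998a)** *Suppose that Conditions 3 and 4 hold and $Z\in Y$. Strengthening $Z$ gives a lower bound of $F(z|e)$, and weakening $Z$ gives an upper bound.*

**Proof.** Let $Z=Y^i$. Step 2 uses only Conditions 3 and 4. After strengthening it gives $V_i'\ge V_i$, so the event $V_i'\le z$ is contained in the event $V_i\le z$. Their probabilities are $F'(z|e)$ and $F(z|e)$. Weakening reverses the inclusion. ∎

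Smaller modifications give tighter bounds. The next statement covers Liu and Wellman's Corollaries 1 and 2.

**Corollary 1** *Under the conditions of Theorem 1, let $\Pr'$ be an upward modification of $\Pr$, and let $\Pr''$ be an upward modification of $\Pr'$ with respect to the same signs. Then*

$$F''(z|e)\le F'(z|e)\le F(z|e).$$

*Downward modifications reverse the inequalities. Under the conditions of Theorem 2, the same conclusions hold for successive strengthenings and successive weakenings of $Z$, respectively.*

**Proof.** All variants have the same graph. By (2) they have the same $\Pr(e)$, and in the setting of Theorem 1 they have the same signs, by Step 1. The relevant theorem therefore applies with $\Pr'$ as the original network. ∎

## 4 State-space abstraction

Liu and Wellman use Theorem 1 to justify merging states of $A$. Their *dominance policy* partitions these states into superstates $b$ and assigns

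$$\hat{\Pr}(b|pa(A))=\sum_{a\in b}\Pr(a|pa(A)).$$

Write $px(Y^i)$ for an instantiation of the parents of $Y^i$ other than $A$. For a lower bound, we give the children the CDFs

$$\hat F(y^i|b,px(Y^i))=\begin{cases}\min_{a\in b}F(y^i|a,px(Y^i)) & \text{if } \sigma^i \text{ is } + \text{ or } 0,\\[2pt] \max_{a\in b}F(y^i|a,px(Y^i)) & \text{if } \sigma^i \text{ is } -.\end{cases}\tag{3}$$

For an upper bound, we exchange the minimum and the maximum.

**Corollary 2 (Liu & Wellman 1998a)** *Suppose that every child of $A$ has a sign and that Conditions 2–4 hold. Then $\hat F(z|e)$ bounds $F(z|e)$ in the chosen direction. Splitting a superstate never loosens the bound, and the bound is exact when all superstates are singletons.*

**Proof.** For each partition, form the variant that keeps the states of $A$ but uses the CDFs (3) for every $a\in b$. In its product of CPTs, only the factor $\Pr(a|pa(A))$ varies as $a$ ranges over $b$. Summing over $a\in b$ gives the joint distribution of the abstract network, so the two have the same CDF of $Z$ given $e$.

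Enlarging $b$ can only lower a minimum and raise a maximum. Passing from a finer to a coarser partition is therefore an upward modification of these variants. The partition into singletons gives the original network, and Corollary 1 gives the claims for lower bounds. Upper bounds are symmetric. ∎

We do not treat their further extensions to several abstracted nodes or to generalized qualitative relationships.

## 5 Related work

The theorems and corollaries above are due to Liu and Wellman (1998a). Our contribution is the proof, together with Example 1. Their printed argument writes $F(z|e)$ as an average over the parent node and uses the fact that stochastic dominance orders the expectations of monotone functions. It then modifies one child at a time, which requires Condition 1 to hold in each intermediate network. In our proof, Step 1 makes $h$ common to all variants and Step 2 moves all the children together. Liu and Wellman defer the details to a full paper, and later published a journal treatment (Liu & Wellman 2004). We have not had access to either text, so our comparison is with the printed argument and with its completion by the standard tools described next.

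The closest precedent for Step 1 is the test for CPTs that are irrelevant to a query. Geiger, Verma, and Pearl (1989) represent the parameters of a node by a new dummy parent and test whether it is d-separated from the target. Shachter (1998) develops this idea in the Bayes-ball algorithm, and regime indicators play a similar role in causal inference (Dawid 2002). One can derive (1) in this way, by enlarging the graph, converting any active trail from a dummy parent to $Z$ into an active trail from $A$ to $Z$, and invoking the d-separation theorem. We enlarge the state space of $A$ instead, so the independence we need is Condition 2 itself. A similar merging of variables is used to remove redundant latent nodes (Evans 2016).

Step 2 is the classical quantile coupling (see Lindvall 1992), applied to forward sampling of a network (Henrion 1988). We claim no novelty for it.

Other work concerns how signs are found. Bolt and Renooij (2017) identify parameters whose qualitative effect on an output can be read from the graph. Carter (2022) shows that qualitative influences need not be symmetric for non-binary variables, which invalidates some inferences made by sign propagation. That finding matters when one verifies Condition 1. It does not affect our proof, which never reverses an influence.

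## 6 Summary

We have proved Liu and Wellman's bounding theorem with two elementary constructions. A coin stored in $A$ shows that modifying the children of $A$ preserves $F(z|e,y)$, and common random numbers move the children in the direction that orders this function. The argument covers all three signs, simultaneous modifications, and zero probabilities. It also gives the case in which the target is a child of $A$, and the tightening of the bounds as the states of $A$ are refined.
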